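\documentclass[twocolumn,aps]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bx}{\mathbf{x}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{Run-length certificates by counting visits: a short proof of the noise threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A quantum learner that waits for $M_H$ successes in a row is fragile against mislabeled outcomes. Bang [arXiv:2602.10648] showed that, at label-noise rate $q$, single-shot measurement learning uses on average at least $[(1-q)^{-M_H}-1]/q$ copies. We prove this bound, with its exact constant and for every adaptive learner, from one observation: the success counter can reach $j+1$ only from $j$, so the expected number of visits to $j+1$ is at most $1-q$ times that to $j$. No comparison process, system of hitting-time equations, or martingale is needed. Reversing the inequality gives the noiseless split of the mean cost into search and certification. We also prove Bang's noiseless scaling law as stated. Its confinement hypothesis turns out to make the refinement stage empty, and a ten-qubit example shows that the law fails without that hypothesis.
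\end{abstract}

\maketitle

%-----------------------------------------------------------
\section{Introduction}\label{sec:intro}
%-----------------------------------------------------------

When an experiment decides for itself that it has learned a quantum state, its cost in copies is a random variable. Single-shot measurement learning (SSML) is a simple protocol of this kind~\cite{Lee2018,Lee2021}. It extracts one success-or-failure bit from each copy, perturbs a control unitary after each failure, and ends at the first run of $M_H$ successes.

Bang~\cite{Bang2026} studied the halting time $T$ of this protocol. The headline result, Theorem~4 of that work, is that label noise of rate $q$ forces
\begin{equation}
\E[T]\ge\frac{1-(1-q)^{M_H}}{q(1-q)^{M_H}},
\label{eq:intro}
\end{equation}
however well the control is chosen. The cost is thus exponential in $qM_H$. We take this as the main theorem. The companion result, Theorem~3 there, is an upper bound on $\E[T]$ without noise.

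For independent trials with success probability $1-q$, Eq.~(\ref{eq:intro}) is a classical identity~\cite{Feller1968}. The labels of a learner are dependent, and two routes are known for dealing with this. The first, taken in Ref.~\cite{Bang2026}, solves the hitting-time equations of the independent process and then compares the learner with that process. The computation can be shortened by the familiar induction on the run length, but the comparison remains, and for adaptive trials it calls for a coupling. The second route builds a martingale or a potential function and applies optional stopping or a drift theorem. Examples are Li's gambling argument~\cite{Li1980} and K\"otzing's treatment of winning streaks (Theorem~2.10 of Ref.~\cite{Kotzing2024}); both are written for independent trials and adapt to our setting. For the opposite inequality, with conditional success probabilities bounded below, Barros and Guigues~\cite{Barros2026} recently used a weighted sum of hitting-time recursions.

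These arguments keep track of the time that \emph{remains} from each value of the counter. We count the time \emph{spent} at each value. The value $M_H$ is visited once. Hence $M_H-1$ is visited at least $(1-q)^{-1}$ times on average, $M_H-2$ at least $(1-q)^{-2}$ times, and so on. These numbers add up to Eq.~(\ref{eq:intro}). Independence is never used, so no comparison is needed.

Visit counts are an old tool. For Markov chains, their balance equations underlie the construction of invariant measures and Kac's return-time formula~\cite{Norris1997,Kac1947}. They also appear in the fitness-level method~\cite{Wegener2002}, where Doerr and K\"otzing~\cite{Doerr2021} remark that expected numbers of visits may replace visit probabilities. What we add is the observation that a one-sided balance relation survives arbitrary feedback and is the whole proof of Eq.~(\ref{eq:intro}).

The main proof is in Sec.~\ref{sec:noise} and uses only the definitions that precede it. Section~\ref{sec:noiseless} treats the noiseless companion and is not needed for the main theorem. No result of Ref.~\cite{Bang2026} is used anywhere.

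%-----------------------------------------------------------
\section{SSML protocol and notation}\label{sec:protocol}
%-----------------------------------------------------------

\subsection{Measurement and success probability}

The learner receives copies of an unknown state $\ket{\psi}\in\mathbb{C}^d$. In shot $n\ge1$ it applies a unitary $\hat U(\bp^{(n)})$, with control $\bp^{(n)}\in\mathbb{R}^m$, and tests the result against a fixed state $\ket{f}$. The fidelity and infidelity of a control are
\begin{equation}
F(\bp):=\big|\bra{f}\hat U(\bp)\ket{\psi}\big|^2,\qquad
\epsilon(\bp):=1-F(\bp).
\end{equation}
The test succeeds with probability $F(\bp^{(n)})$. The label that the learner records is $m_n\in\{s,u\}$, for success and failure.

\subsection{Counter and update rule}

The counter starts at $S_0=0$ and obeys
\begin{equation}
S_n=\begin{cases}S_{n-1}+1,& m_n=s,\\ 0,& m_n=u.\end{cases}
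\label{eq:counter}
\end{equation}
After a recorded success, SSML keeps its control. After a recorded failure, it draws a random vector $\br_n$ and sets
\begin{equation}
\bp^{(n+1)}=\bp^{(n)}+\alpha(S_{n-1}+1)^{-\beta}\,\br_n,
\label{eq:update}
\end{equation}
where $\alpha,\beta>0$ are fixed.

%-----------------------------------------------------------
\section{Stopping-time formulation}\label{sec:stopping}
%-----------------------------------------------------------

Fix an integer $M_H\ge1$. The protocol halts at
\begin{equation}
T:=\inf\{n\ge1: S_n=M_H\},
\end{equation}
with $\inf\emptyset=\infty$. Let $\mathcal{F}_n$ be the history just before shot $n+1$. It determines $m_1,\dots,m_n$ and the next control $\bp^{(n+1)}$. By a \emph{learner} we mean any rule, possibly randomized, that chooses each control from the past. SSML is one example.

For $p\in(0,1)$, write
\begin{equation}
R(p):=\sum_{i=1}^{M_H}p^{-i}=\frac{1-p^{M_H}}{(1-p)\,p^{M_H}},
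\label{eq:R}
\end{equation}
and let $X_{M_H}(p)$ denote the halting time when the labels are i.i.d.\ with success probability $p$.

%-----------------------------------------------------------
\section{Classification-noise analysis: the visit count}\label{sec:noise}
%-----------------------------------------------------------

\subsection{Noise models: a cap on recorded success}

Reference~\cite{Bang2026} considers two channels, each acting afresh on every shot. The binary-symmetric channel flips either outcome with probability $q\in(0,1/2)$, so success is recorded with probability $q+(1-2q)F$. The false-negative channel flips only successes, with probability $q\in(0,1)$, so success is recorded with probability $(1-q)F$. Since $F\le1$, every learner satisfies, under either channel,
\begin{equation}
\Prob(m_{n+1}=s\mid\mathcal{F}_n)\le1-q\quad\text{on }\{n<T\}.
\label{eq:cap}
\end{equation}

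\subsection{Main theorem: exponential overhead}

\begin{theorem}[Noise-induced blow-up; Theorem~4 of Ref.~\cite{Bang2026}]\label{thm:main}
If Eq.~(\ref{eq:cap}) holds for all $n\ge0$, with $q\in(0,1)$, then
\begin{equation}
\E[T]\ge\E\big[X_{M_H}(1-q)\big]=\frac{1-(1-q)^{M_H}}{q(1-q)^{M_H}}.
\label{eq:main}
\end{equation}
In particular, $\E[T]\ge(1-e^{-qM_H})\,e^{qM_H}/q$.
\end{theorem}

\begin{proof}
Put $p:=1-q$ and $A_{n,j}:=\{n\le T,\ S_n=j\}\in\mathcal{F}_n$. Let
\[
v_j:=\sum_{n\ge0}\Prob(A_{n,j})\in[0,\infty]
\]
be the expected number of visits of the counter to $j$. For $0\le j<M_H$, a visit to $j+1$ is exactly a visit to $j$ followed by a success. Hence, by Eq.~(\ref{eq:cap}),
\begin{equation}
v_{j+1}=\sum_{n\ge0}\Prob\big(A_{n,j}\cap\{m_{n+1}=s\}\big)\le p\,v_j.
\label{eq:balance}
\end{equation}
The counter is below $M_H$ at the $T$ times $0\le n<T$, and $v_{M_H}=\Prob(T<\infty)$. Therefore
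\begin{equation}
\E[T]=\sum_{i=1}^{M_H}v_{M_H-i}\ge\Prob(T<\infty)\sum_{i=1}^{M_H}p^{-i}.
\label{eq:sum}
\end{equation}
Either $\E[T]=\infty$ or $\Prob(T<\infty)=1$, so $\E[T]\ge R(p)$.

For i.i.d.\ labels with success probability $p$, Eqs.~(\ref{eq:balance}) and (\ref{eq:sum}) are equalities. The mean is then finite, and so it equals $R(p)$. The last claim follows from $1-q\le e^{-q}$.
\end{proof}

The prefactor $1-e^{-qM_H}$ exceeds $1/2$ once $qM_H\ge1$. This gives the form $\E[T]\gtrsim e^{qM_H}/q$ stated in Ref.~\cite{Bang2026}, without requiring $q$ to be small or a perfect control to exist.

\begin{remark}[The case of equality]
If $\E[T]=R(p)$, then all $v_j$ are finite and Eq.~(\ref{eq:balance}) is tight for every $j$. Thus Eq.~(\ref{eq:cap}) is tight at every shot. For either channel, the bound is therefore attained if and only if, almost surely, every control used has $F=1$.
\end{remark}

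%-----------------------------------------------------------
\section{Noiseless analysis: the count in reverse}\label{sec:noiseless}
%-----------------------------------------------------------

In this section the labels are faithful. For $\varepsilon\in(0,1)$, let $\tau_\varepsilon$ be the index of the first shot whose control has infidelity at most $\varepsilon$, with $\tau_\varepsilon=\infty$ if there is none.

\subsection{Mean cost: search plus certification}

\begin{theorem}[Decomposition of the mean]\label{thm:decomp}
Suppose that a learner satisfies, almost surely, $F(\bp^{(n)})\ge1-\varepsilon$ for $\tau_\varepsilon\le n\le T$. Then
\begin{equation}
\E[T]\le\E\big[\min(\tau_\varepsilon-1,T)\big]+R(1-\varepsilon).
\label{eq:decomp}
\end{equation}
\end{theorem}

\begin{proof}
Count only late visits, setting
\[
v'_j:=\sum_{n\ge0}\Prob\big(A_{n,j}\cap\{\tau_\varepsilon\le n+1\}\big).
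\]
The $n$th event lies in $\mathcal{F}_n$. A late visit to $j<M_H$ is followed by a late visit to $j+1$ with conditional probability at least $1-\varepsilon$. Hence $v'_{j+1}\ge(1-\varepsilon)v'_j$. Since $v'_{M_H}\le1$, we get $\sum_{j<M_H}v'_j\le R(1-\varepsilon)$. This sum is the expected number of shots from $\tau_\varepsilon$ onward, and the other shots number $\min(\tau_\varepsilon-1,T)$.
\end{proof}

\subsection{The scaling law: proof under the stated hypotheses}

Theorem~3 of Ref.~\cite{Bang2026} concerns the update rule in Eq.~(\ref{eq:update}) with $\beta=1/2$. It fixes $0<\varepsilon<\epsilon_0<1$ and assumes the following.

\begin{assumption}[Isotropic perturbations]\label{as:iso}
The $\br_n$ are i.i.d., bounded and nonzero, with uniformly distributed direction. Each is independent of everything that precedes its draw.
\end{assumption}

\begin{assumption}[Quadratic optimum]\label{as:quad}
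There are a control $\bp_\star$, a neighborhood $\mathcal{U}\supset\{\bp:\epsilon(\bp)\le\epsilon_0\}$ of it, and constants $c_\pm>0$ such that, on $\mathcal{U}$,
\[
c_-\norm{\bp-\bp_\star}^2\le\epsilon(\bp)\le c_+\norm{\bp-\bp_\star}^2.
\]
\end{assumption}

\begin{assumption}[Confinement]\label{as:conf}
Almost surely, $\bp^{(n)}\in\mathcal{U}$ for $\tau_{\epsilon_0}\le n\le T$, and $\epsilon(\bp^{(n)})\le\varepsilon$ for $\tau_\varepsilon\le n\le T$.
\end{assumption}

Assumption~\ref{as:conf} joins two clauses of Ref.~\cite{Bang2026}. One, in its Assumption~3, covers the refinement stage from $\tau_{\epsilon_0}$ to $\tau_\varepsilon$. The other, in its Theorem~3, covers the remaining shots. We read both as almost-sure statements because the conclusions concern unconditional expectations.

\begin{theorem}[Noiseless scaling law; Theorem~3 of Ref.~\cite{Bang2026}]\label{thm:noiseless}
Let SSML satisfy Assumptions~\ref{as:iso}--\ref{as:conf}. Take any $\rho,\kappa\in(0,1)$, for instance the constants of Ref.~\cite{Bang2026}, and put $J:=\lceil\ln(\epsilon_0/\varepsilon)/|\ln(1-\kappa)|\rceil$. Then
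\begin{align}
\E[T]&\le\E[\tau_\varepsilon]+R(1-\varepsilon),\label{eq:nl1}\\
\E[\tau_\varepsilon]&\le\E[\tau_{\epsilon_0}]+J/(\rho\varepsilon).\label{eq:nl2}
\end{align}
For $\varepsilon=\Theta(1/M_H)$, it follows that
\begin{equation}
\E[T]=O\big(\E[\tau_{\epsilon_0}]+\rho^{-1}M_H\ln M_H+M_H\big).
\label{eq:nl3}
\end{equation}
In fact, the assumptions force $\tau_\varepsilon=\tau_{\epsilon_0}$ almost surely.
\end{theorem}

\begin{proof}
Equation~(\ref{eq:nl1}) follows from Theorem~\ref{thm:decomp}. Equation~(\ref{eq:nl3}) follows from Eqs.~(\ref{eq:nl1}) and (\ref{eq:nl2}), since $R(1-\varepsilon)\le M_H(1-\varepsilon)^{-M_H}=O(M_H)$. It remains to prove the last claim, which implies Eq.~(\ref{eq:nl2}).

Write $\bx:=\bp-\bp_\star$, and choose $\eta>0$ with $\Prob(\norm{\br_n}<\eta)\le1/4$. Call a shot \emph{outward} if it fails and its perturbation satisfies $\bx\cdot\br_n\ge0$ and $\norm{\br_n}\ge\eta$. A shot taken with counter $0$ and control in $\mathcal{U}\setminus\{\bp_\star\}$ is outward with conditional probability at least $\epsilon(\bp)/4>0$. In that case the counter stays at $0$, the protocol continues, and $\norm{\bx}^2$ grows by at least $\alpha^2\eta^2$.

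The counter is $0$ just before shot $\tau_{\epsilon_0}$, because the control changes only after failures. Suppose that, with positive probability, this shot occurs and its control differs from $\bp_\star$. By induction and confinement, for every $i$ it begins a string of $i$ outward shots with positive probability. Such a string ends at a control in $\mathcal{U}$ with $\norm{\bx}^2\ge i\alpha^2\eta^2$. This is impossible for large $i$, since $c_-\norm{\bx}^2\le1$ on $\mathcal{U}$.

Thus, almost surely, either $\tau_{\epsilon_0}=\infty$ or $\bp^{(\tau_{\epsilon_0})}=\bp_\star$. In both cases $\tau_\varepsilon=\tau_{\epsilon_0}$.
\end{proof}

\begin{remark}[A degenerate hypothesis]
The proof shows that Assumption~\ref{as:conf} can hold only if SSML enters the region $\epsilon\le\epsilon_0$ exactly at the optimum. Theorem~\ref{thm:noiseless} therefore says nothing about actual refinement. The argument for Eq.~(\ref{eq:nl2}) in Ref.~\cite{Bang2026}, through its Proposition~1, counts the updates that reduce the infidelity and does not account for those that increase it.
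\end{remark}

\subsection{Without confinement: a counterexample}

One might hope to keep Eq.~(\ref{eq:nl3}) and drop Assumption~\ref{as:conf}. To see that this fails, take ten qubits with $\ket{\psi}=\ket{f}=\ket{0}^{\otimes10}$ and
\begin{equation}
\hat U(\bp)=\bigotimes_{l=1}^{10}e^{-ip_l\hat\sigma_y},\qquad
F(\bp)=\prod_{l=1}^{10}\cos^2p_l.
\end{equation}
Let $\br_n$ be uniform on the unit sphere of $\mathbb{R}^{10}$, with $\alpha\le\pi/4$ and $\beta=1/2$. Near the origin, $\epsilon(\bp)=\norm{\bp}^2+O(\norm{\bp}^4)$. With angles read modulo $\pi$, Assumptions~\ref{as:iso} and \ref{as:quad} hold for small $\epsilon_0$.

\begin{proposition}[Quadratic cost]\label{prop:counter}
In this example, for every fixed initial control with $\epsilon(\bp^{(1)})>0$, there is $c>0$ such that $\E[T]\ge cM_H^2$ for all $M_H$.
\end{proposition}

\begin{proof}
Let the updates continue after $T$. Let $D(\bp)$ be the distance from $\bp$ to the lattice $\pi\mathbb{Z}^{10}$, and put $h:=D^{-8}$. We use Newton's theorem (Theorem~9.7 of Ref.~\cite{LiebLoss2001}): in $\mathbb{R}^{10}$, the mean of $\norm{\mathbf{y}}^{-8}$ over the sphere $\norm{\mathbf{y}-\bx}=\omega$ is $\max(\norm{\bx},\omega)^{-8}$.

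Let $\mathbf{z}$ be a lattice point nearest to $\bp$. Every other lattice point is at least $\pi/2$ from $\bp$, and hence at least $\pi/4$ from the updated control $\bp^+$. As $(4/\pi)^8<7$,
\[
h(\bp^+)\le\norm{\bp^+-\mathbf{z}}^{-8}+7.
\]
By Newton's theorem, the mean of the right side over $\br_n$ is at most $h(\bp)+7$. Therefore $\E[h(\bp^{(n)})]\le Cn$, where $C:=h(\bp^{(1)})+7$.

Next, $\cos^2t\le e^{-t^2}$ for $|t|\le\pi/2$, and $e^{-t}\le24t^{-4}$ for $t>0$. Hence $F^{M_H}\le e^{-M_HD^2}\le24h/M_H^4$. The control is constant along a run of successes, so a union bound over the first shot of the final run gives
\[
\Prob(T\le N)\le\sum_{n=1}^{N}\E\big[F(\bp^{(n)})^{M_H}\big]\le\frac{24CN^2}{M_H^4}.
\]
For $N=\lfloor M_H^2/\sqrt{48C}\rfloor$ this is at most $1/2$. Thus $\E[T]\ge(N+1)/2\ge M_H^2/(2\sqrt{48C})$.
\end{proof}

If we start with $0<\epsilon(\bp^{(1)})\le\epsilon_0$, then $\tau_{\epsilon_0}=1$, and Eq.~(\ref{eq:nl3}) fails for every $\rho$ independent of $M_H$.

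%-----------------------------------------------------------
\section{Discussion}\label{sec:discussion}
%-----------------------------------------------------------

\subsection{Summary}

The noise threshold follows from the single inequality $v_{j+1}\le(1-q)v_j$ and a geometric sum. The same lines give the adaptive lower bound, the classical i.i.d.\ mean, and the case of equality. They also explain the formula: the term $(1-q)^{-i}$ is the least possible expected number of shots taken while the counter is $i$ successes short of halting. Reversing the inequality bounds the noiseless cost of certification.

\subsection{Limitations and open questions}

We have treated means, which are all that Theorems~3 and 4 of Ref.~\cite{Bang2026} concern, and have not revisited the tail and quantile bounds given elsewhere in that work. Our proof of the noiseless scaling law is short because its hypotheses are degenerate. We make no claim about a variant in which expectations are conditioned on confinement. Proposition~\ref{prop:counter} concerns isotropic updates of ten parameters, and does not decide the scaling for a single qubit or for updates guided by several failure outcomes. Identifying the update rules that achieve a nearly linear halting time is a separate problem. Theorem~\ref{thm:main} applies to all of them.

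\end{document}
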